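# Causal mediation analysis with double machine learning beyond product rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how well the treatment, mediator and outcome models must be learnable for root-$n$ inference on natural direct and indirect effects. Double machine learning requires products of estimation errors to be $o(n^{-1/2})$. We add one clipped correction per model and replace the largest product by the median of three integrals of approximation errors. The new remainder is never of larger order and can be polynomially smaller. The estimator does not need to know which model is hard. It is efficient if the median is $o(n^{-1/2})$ and all fits are consistent, and a variant gives valid confidence intervals when one fit is inconsistent. A matching lower bound shows that the rate is minimax over libraries of candidate models and that the condition is necessary. The method also gives the minimax rate of every smooth average effect with a discrete treatment and any fixed number of discrete mediators.

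## 1 Introduction

Mediation analysis asks how much of a treatment effect is transmitted by an intermediate variable. Under selection on observables, the natural effects of Robins and Greenland (1992) and Pearl (2001) are identified. Their efficient score, due to Tchetgen Tchetgen and Shpitser (2012), involves three nuisance functions: the treatment probability, the mediator density and the conditional mean outcome.

Farbmacher, Huber, Lafférs, Langen and Spindler (2020, Theorem 1) combine this score with the cross-fitting of Chernozhukov et al. (2018). They obtain asymptotic normality when all three functions are estimated consistently and products of their errors are $o(n^{-1/2})$. For general learners, the results of Zheng and van der Laan (2012), Zhou (2022) and Qi and Zhang (2026) also rest on product conditions. The last paper allows misspecification within sparse parametric working models.

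Product rates are optimal for several functionals if nothing but the errors of the fits is known, see Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). An analyst usually also knows the classes that were searched. Gu, Yin, Cai and Fan (2026) and Gu (2026) use this knowledge to improve on the product rate in problems with two nuisance functions. Hu and Simchi-Levi (2026) establish the minimax rate for the partially linear model with one class per function. They leave open the case of more than two nuisance functions, and adaptation over libraries of classes.

We address both questions, measuring complexity by log-cardinality. First, we weaken the rate conditions for efficient mediation analysis, keeping the moment and overlap conditions of Farbmacher et al. (Theorem 1). Second, we drop consistency for any one of the three fits (Theorem 2). Third, we prove that the new condition is necessary and that the rate is minimax for all approximation profiles (Theorem 3). Fourth, we show that for general effects the rate is determined by the pattern of nonzero second derivatives of the expected score (Theorem 4).

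Our weights follow the balancing approach of Athey, Imbens and Wager (2018), Hirshberg and Wager (2021) and Gu (2026). Taking the balancing targets from an auxiliary sample follows Wang and Shah (2020). Correcting each nuisance function separately appears in Benkeser et al. (2017) and, for sparse models, in Liu, Wang and Wang (2023). The multiscale argument is Dudley's (1967) chaining, and our lower bound superimposes mixtures like those of Hu and Simchi-Levi. The new device is to clip each correction at the squared norm of its own weights. This suppresses unreliable corrections and barely changes reliable ones.

Optimality here refers to the least favourable library. Special structure can permit faster rates, as with higher-order influence functions under Hölder smoothness (Robins et al., 2008).

Sections 2 and 3 review the effects and their identification. Section 4 presents the estimators, Section 5 their optimality and Section 6 the general result. Section 7 concludes.

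## 2 Definition of direct and indirect effects

We observe $n$ independent copies of $W=(Y,M,D,X)$, consisting of an outcome, a mediator, a binary treatment and covariates. With potential mediators $M(d)$ and potential outcomes $Y(d,m)$, put
$$\Psi_d=E[Y(d,M(1-d))],\qquad \Lambda_d=E[Y(d,M(d))],\qquad \Psi_{dm}=E[Y(d,m)].$$
The natural direct effects are $\theta(1)=\Lambda_1-\Psi_0$ and $\theta(0)=\Psi_1-\Lambda_0$. The indirect effects are $\delta(1)=\Lambda_1-\Psi_1$ and $\delta(0)=\Psi_0-\Lambda_0$. The controlled direct effect is $\Psi_{1m}-\Psi_{0m}$. We write $T$ for any of these means or differences.

## 3 Assumptions and identification

We use the standard identifying conditions, for all $d,d',m$.

**Assumption 1 (treatment):** $\{Y(d',m),M(d)\}\perp D\mid X$.

**Assumption 2 (mediator):** $Y(d',m)\perp M\mid D=d,X$.

**Assumption 3 (common support):** $\Pr(D=d\mid M,X)>0$.

Let $p_1=p=\Pr(D=1\mid X)$ and $p_0=1-p$. Let $f_d$ be the density of $M$ given $(D=d,X)$ with respect to a fixed probability measure $\lambda$. Let $\mu_d=E[Y\mid D=d,M,X]$ and $\nu_{dd'}=\int\mu_df_{d'}\,d\lambda$. Collect the nuisance functions in $\eta=(p,f,\mu)$. The three means are the expectations of the efficient scores
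$$\psi_d=\frac{I\{D=d\}f_{1-d}}{p_df_d}(Y-\mu_d)+\frac{I\{D=1-d\}}{p_{1-d}}(\mu_d-\nu_{d,1-d})+\nu_{d,1-d},$$
$$\alpha_d=\frac{I\{D=d\}}{p_d}(Y-\nu_{dd})+\nu_{dd},\qquad 
\psi_{dm}=\frac{I\{D=d,M=m\}}{p_df_d\,\lambda\{m\}}(Y-\mu_d)+\mu_d(m,X).$$
The last requires $\lambda\{m\}>0$. Write $\psi(W;\eta)$ for the score of $T$.

For any other value $\eta'$, iterated expectations give
$$E[\psi(W;\eta')-\psi(W;\eta)\mid X]=\int F(\eta',\eta)\,d\lambda. \tag{1}$$
For $\Psi_d$, the integrand is
$$F=\Big(\frac{p_df_d}{p_d'f_d'}f_{1-d}'-f_{1-d}\Big)(\mu_d-\mu_d')+\Big(\frac{p_{1-d}}{p_{1-d}'}-1\Big)\mu_d'(f_{1-d}-f_{1-d}'). \tag{2}$$
For $\Lambda_d$ it is $(p_d/p_d'-1)(\mu_df_d-\mu_d'f_d')$. For $\Psi_{dm}$ it is $\{p_df_d/(p_d'f_d')-1\}(\mu_d-\mu_d')/\lambda\{m\}$ at $m$ and zero elsewhere. In every case $F$ vanishes if two of the three nuisance functions are correct.

## 4 Estimation with cross-fitting and clipped corrections

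For a function $h(d,m,x)$, define
$$|h|_x^2=\sum_d\int h(d,m,x)^2\lambda(dm),\qquad \|h\|^2=E|h|_X^2.$$
Under Assumption 4 below, $\|\cdot\|$ is equivalent to the $L_2(P)$ norm.

A *library* for $j\in\{p,f,\mu\}$ is an increasing family of finite sets $\mathcal G_j(t)$, $t>0$, of candidates for $\eta_j$, with
$$|\mathcal G_j(t)|\le 2e^{nt^2}.$$
Examples are sparse regressions, trees or networks of growing size with rounded parameters. A library may be empty.

To describe the corrections, define for each $j$ a conditioning variable, an evaluation map and a weighted residual.

| $j$ | $Z_j$ | $Q_j(g)$ | $r_j(u)$ |
|---|---|---|---|
| $p$ | $X$ | $g(X)$ | $u\,(D-\hat p)$ |
| $f$ | $(D,X)$ | $\int g(D,m,X)\lambda(dm)$ | $u(M)-\int u\hat f_D\,d\lambda$ |
| $\mu$ | $(D,M,X)$ | $g(D,M,X)$ | $u\,(Y-\hat\mu_D)$ |

A weight vector $u$ assigns to each observation a number if $j\in\{p,\mu\}$, and a function of $m$ if $j=f$. Let $\dot\psi_j[h]$ be the derivative of $\psi(W;\cdot)$ at $\hat\eta$ when its $j$th argument moves in direction $h$. Let $\mathcal T$ be the grid $t_i=2^it_0$, $0\le i\le\log_2n$, where $t_0=\sqrt{\log n/n}$. Fix a constant $\kappa$.

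**Algorithm 1: Estimation of $T$ with cross-fitting**

1. Divide the sample into training, auxiliary and main folds of size $N=n/3$. Write $P_N'$ and $P_N$ for averages over the last two. From the training fold, obtain $\hat\eta$ by any method and choose the libraries. Let $\mathcal H_j(t)$ consist of all differences of two members of $\mathcal G_j(t)\cup\{\hat\eta_j\}$.

2. Put $\langle u,h\rangle_j=P_NQ_j(uh)$, with norm $\|\cdot\|_j$, and
$$s_j(h)^2=\|h\|_j^2+P_N'\dot\psi_j[h]^2+(P_N+P_N')|h|_X^2.$$
Let $\hat u_j$ minimize $\|u\|_j$ subject to $|u|\le\kappa$ and
$$\big|\langle u,h\rangle_j-P_N'\dot\psi_j[h]\big|\le\kappa\,t\,s_j(h)\quad\text{for all }t\in\mathcal T,\ h\in\mathcal H_j(t). \tag{3}$$
Set $\hat u_j=0$ if no $u$ is feasible.

3. Compute $G_j=P_Nr_j(\hat u_j)$. Let $\hat G_j$ be the point of $[-\|\hat u_j\|_j^2,\ \|\hat u_j\|_j^2]$ nearest to $G_j$.

4. Compute $P_N\psi(W;\hat\eta)+\sum_j\hat G_j$. Rotate the roles of the folds and let $\hat T$ be the average of the three results.

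With empty libraries, all corrections vanish and $\hat T$ is a double machine learning estimator.

**Assumption 4 (regularity conditions):** For fixed positive constants, with $q>2$:

(a) $E|Y|^q\le C_0^q$ and $E[Y^2\mid D,M,X]\le C_0^2$;

(b) $\epsilon\le p\le1-\epsilon$;

(c) $\underline f\le f\le\overline f$.

Fits and library members are truncated to these ranges, and to $[-C_0,C_0]$ for $\mu$. Truncation does not increase their errors.

**Assumption 5 (quality of fits and libraries):** There are numbers $e_j$ and nonincreasing *profiles* $a_j:(0,\infty)\to[0,\infty]$ such that, with probability tending to one,
$$\|\hat\eta_j-\eta_j\|\le e_j,\qquad \min_{g\in\mathcal G_j(t)}\|g-\eta_j\|\le a_j(t)\quad\text{for all }j,t.$$

Assumption 5 only names the errors, since bounded $e_j$ and $a_j=\infty$ are always available. We take the $e_j$ bounded. The algorithm uses neither $e_j$ nor $a_j$. The law, the covariate space, $e_j$ and $a_j$ may change with $n$, so our limit statements are uniform.

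Put $\bar e=\max_je_j$ and
$$K_j(v)=e_j^2+\int_0^v\min\{e_j,a_j(t)\}\,dt,\qquad R_n=\operatorname{median}\{K_p(\bar e),K_f(\bar e),K_\mu(\bar e)\}.$$
Throughout, $\kappa$ exceeds a constant that depends only on the target and the bounds in Assumption 4.

**Theorem 1.** *Under Assumptions 1–5,*
$$\hat T=\frac1n\sum_{i=1}^n\psi(W_i;\eta)+O_P\Big(R_n+\frac{\bar e}{\sqrt n}+\frac{\log n}{n}\Big).$$
*If $R_n=o(n^{-1/2})$, $\bar e\to0$ and $\sigma^2=\operatorname{Var}\psi(W;\eta)$ is bounded away from zero, then $\sqrt n(\hat T-T)/\sigma\to N(0,1)$. The sample variance of the cross-fitted scores is then consistent for the efficiency bound $\sigma^2$.*

Appendix A.2 contains the proof.

Since $K_j(\bar e)\le2e_j\bar e$, we always have $R_n\le2\max\{e_pe_f,e_pe_\mu,e_fe_\mu\}$. Theorem 1 therefore contains the product-rate theorem. Assumption 4(e) of Farbmacher et al. lists only the two products involving $e_\mu$, but their estimator also needs the third: the second term of (2) remains when $\mu'=\mu$.

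The next variant allows one fit to be inconsistent.

**Algorithm 2: Estimation of $T$ with separate folds**

1. Use six folds of size $N=n/6$: a training fold, an auxiliary fold, a score fold and one fold for each $j$.

2. Compute $\hat G_j$ as in Algorithm 1, with fold $j$ as the main fold.

3. Let $\tilde T$ be the mean of $\psi(W;\hat\eta)$ on the score fold plus $\sum_j\hat G_j$. Let $\tilde\sigma^2$ be the sample variance of these scores plus the sum over $j$ of the mean of $r_j(\hat u_j)^2$ on fold $j$.

**Theorem 2.** *Let Assumptions 1–5 hold with $R_n=o(n^{-1/2})$. Suppose that the variance of $\psi(W;\hat\eta)$ given the training fold is bounded away from zero with probability tending to one. Then $\sqrt N(\tilde T-T)/\tilde\sigma\to N(0,1)$, whether or not $\bar e\to0$.*

Appendix A.3 contains the proof. For the counterfactual means, the variance condition holds if $\operatorname{Var}(Y\mid D,M,X)$ is bounded away from zero.

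Consider the setting in which the lasso is usually applied. Let $M$ be binary, and let each $\eta_j$ be a known Lipschitz function of a linear index in $k$ bounded regressors, with $1\le k_j\le n$ nonzero bounded coefficients. Rounding coefficients to multiples of $n^{-2}$ gives libraries with $a_j(t)\le C/n$ once $nt^2\ge Ck_j\log(kn)$. At the usual rates $e_j^2\lesssim k_j\log(kn)/n$, Theorem 2 only requires two of the three $k_j$ to be $o(\sqrt n/\log(kn))$. The third function need not follow such a model at all.

## 5 Minimax optimality

Let $a_p,a_f,a_\mu$ be any profiles bounded by a fixed constant. Define
$$\varepsilon_j=\inf\{t>0:a_j(t)\le t\},\qquad 
\Phi_n=\operatorname*{median}_j\int_0^{\max_k\varepsilon_k}\min\{t,a_j(t)\}\,dt.$$
Here $\varepsilon_j$ is the estimation error that the library guarantees for $\eta_j$, up to a constant and a term of order $t_0$.

For nonrandom libraries, let $\mathcal P_n$ be the set of laws of $W$ that satisfy Assumption 4, $|Y|\le C_0$, and $\min_{g\in\mathcal G_j(t)}\|g-\eta_j\|\le a_j(t)$ for all $j,t$. We take $\epsilon<1/2$ and $\underline f<1<\overline f$.

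Call an estimator *centred* if, along every sequence of laws in $\mathcal P_n$, its error times $\sqrt n$ is tight and has only limit laws symmetric about zero. Asymptotic normality with mean zero and bounded variance is a special case.

**Theorem 3.** *Let $T$ be $\Psi_d$, $\theta(d)$ or $\delta(d)$.*

*(i) For all libraries, Algorithm 1 with penalized least squares fits satisfies $\hat T-T=O_P(n^{-1/2}+\Phi_n)$ uniformly over $\mathcal P_n$. It does not use the profiles.*

*(ii) There are $c>0$ and libraries, with $M$ binary and $X$ uniform on $[0,1]$, such that*
$$\liminf_{n\to\infty}\ \inf_{\check T}\ \sup_{P\in\mathcal P_n}P\big(|\check T-T|\ge c(n^{-1/2}+\Phi_n)\big)\ge\tfrac14,$$
*where the infimum is over all estimators.*

*(iii) A centred estimator exists for every sequence of libraries if and only if $\sqrt n\,\Phi_n\to0$. If this holds and $\max_j\varepsilon_j\to0$, the estimator in (i) is asymptotically linear with the efficient influence function.*

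Appendix A.4 contains the proof.

For illustration, take $a_j(t)=\min\{1,(nt^2)^{-\gamma_j}\}$, with the exponents ordered as $\gamma_1\ge\gamma_2\ge\gamma_3>0$. Then $\varepsilon_j=n^{-\gamma_j/(2\gamma_j+1)}$, and the product conditions require $\gamma_2\gamma_3>1/4$. The exact condition is $\gamma_2>1/2$, whatever the value of $\gamma_3$. For $\gamma_2<1/2$, the minimax rate is $n^{-(\gamma_2+\gamma_3)/(1+2\gamma_3)}$.

## 6 Application to general mediation parameters

Now let the treatment, mediators and any post-treatment confounders take a fixed finite number of values. Reveal them through yes/no questions arranged in a binary tree. For a node $j$, let $A_j$ indicate that it is reached. Let $V_j$ be the answer at an internal node, and let $V_j=Y$ at a leaf.

The nuisance functions are $\eta_j(X)=E[V_j\mid A_j=1,X]$, each with its own library. They lie in $[\epsilon,1-\epsilon]$ at internal nodes, and Assumption 4(a) is kept. We have $\Pr(A_j=1\mid X)=\pi_j(\eta(X))$, where $\pi_j$ is the product of the branch probabilities above $j$.

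Let $T=E\varphi(\eta(X))$, where $\varphi$ is nonconstant on the box of admissible values and $C^3$ near it. This covers natural, path-specific and interventional effects. The score is
$$\psi(W;\eta)=\varphi(\eta)+\sum_j\frac{A_j}{\pi_j(\eta)}\,\partial_j\varphi(\eta)\,(V_j-\eta_j).$$
Let $F(\eta',\eta)$ be its conditional bias, as in (1) but without the integral. Write $j\sim k$ if $\partial^2F/\partial\eta_j'\partial\eta_k'$, evaluated at $\eta'=\eta$, is not identically zero on the box. This defines a graph in which loops are allowed. A *cover* is a set of nodes that meets every edge. Put $\bar e_j=\max_{k\sim j}e_k$, with empty maxima equal to zero.

Both algorithms apply with $Z_j=(A_j,X)$, $Q_j(g)=A_jg$, $r_j(u)=A_ju(V_j-\hat\eta_j)$ and $|h|_x=|h(x)|$. Algorithm 2 uses one fold per node besides the other three.

**Theorem 4.** *In this setting, Theorems 1 and 2 hold with*
$$R_n=\min_{\text{covers }\mathcal C}\ \sum_{j\in\mathcal C}K_j(\bar e_j).$$
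*All parts of Theorem 3 hold, for the given tree, with*
$$\Phi_n=\max_{j\sim k,\ \varepsilon_j\le\varepsilon_k}\ \int_0^{\varepsilon_k}\min\{t,a_j(t)\}\,dt. \tag{4}$$

Appendix A.4 contains the proof.

If each library is a single class with approximation error $a_j$, an edge contributes a term of order $\varepsilon_j^2+a_j\varepsilon_k$. This has the form of the rate of Hu and Simchi-Levi (2026). A loop contributes $\varepsilon_j^2/2$.

As an example, take ordered mediators $M_1,\dots,M_L$ and the path-specific functional studied by Zhou (2022),
$$\varphi=\sum_m\mu(d_{L+1},m)\prod_{l\le L}f_l(m_l\mid d_l,m_1,\dots,m_{l-1}).$$
Form three blocks: the treatment probability, the models of all variables with $d_l=0$, and the models of all variables with $d_l=1$. The outcome counts as variable $L+1$. Appendix A.4 shows that no edge lies within a block. Any two blocks thus form a cover, and all models in the third may be misspecified at once in Theorem 2.

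## 7 Conclusion

Once the candidate models are taken into account, the accuracy attainable for natural effects is governed by the median of three approximation integrals. Clipped corrections attain it without knowledge of which model is hardest.

The program in (3) is convex but can have exponentially many constraints, and we make no claim about computing time. We have also not treated the second score of Farbmacher et al., which replaces the mediator density by a nested regression.

## References

Athey, S., G. Imbens and S. Wager (2018). Approximate residual balancing. *JRSS B*.

Balakrishnan, S., E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.

Barron, A. and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*.

Benkeser, D., M. Carone, M. van der Laan and P. Gilbert (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika*.

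Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.

Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*

Farbmacher, H., M. Huber, L. Lafférs, H. Langen and M. Spindler (2020). Causal mediation analysis with double machine learning. arXiv:2002.12710.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Ann. Statist.*

Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint.

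Jing, B.-Y., Q.-M. Shao and Q. Wang (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*

Liu, L., X. Wang and Y. Wang (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Pearl, J. (2001). Direct and indirect effects. *UAI*.

Qi, Z. and Y. Zhang (2026). Quadruply robust methods for causal mediation analysis. arXiv:2601.22592.

Robins, J. and S. Greenland (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Tchetgen Tchetgen, E. and I. Shpitser (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.*

Wang, Y. and R. Shah (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. Preprint.

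Zheng, W. and M. van der Laan (2012). Targeted maximum likelihood estimation of natural direct effects. *Int. J. Biostat.*

Zhou, X. (2022). Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. *JRSS B*.

## Appendix A: Proofs

Constants $C$ and $c$ do not depend on $n$. For the upper bounds we condition on the training fold and work on the event in Assumption 5. Write $\Delta_j=\eta_j-\hat\eta_j$ and $B_j=E\dot\psi_j[\Delta_j]$.

### A.1 A general expansion

Consider finitely many nuisance functions and a graph on them, with covers and $\bar e_j$ as in Section 6. We use four conditions.

**(C1)** $Q_j$ is a positive linear functional of mass at most one that is determined by $Z_j$, and $Z_j$ includes $X$. Moreover $E[Q_j(h^2)\mid X]\le C|h|_X^2$, and for fixed weights
$$E[r_j(u)\mid Z_j]=Q_j(u\Delta_j),\qquad E[r_j(u)^2\mid Z_j]\le CQ_j(u^2).$$

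**(C2)** $E[\dot\psi_j[h]^2\mid X]\le C|h|_X^2$.

**(C3)** There is $b_j$ with $|b_j|\le C$ and $\|b_j\|\le C\bar e_j$ such that $E[\dot\psi_j[h]\mid X]=E[Q_j(b_jh)\mid X]$ for all bounded $h$.

**(C4)** For every cover $\mathcal C$,
$$\Big|E\psi(W;\hat\eta)+\sum_{j\in\mathcal C}B_j-T\Big|\le C\sum_{j\in\mathcal C}e_j^2.$$

**Proposition 1.** *Assume (C1)–(C4) and $N\asymp n$. Put $\xi_j=G_j-\langle\hat u_j,\Delta_j\rangle_j$. Then $\|\hat u_j\|_j=O_P(\bar e_j)$ and $\xi_j=O_P(\bar e_j/\sqrt n)$ for all $j$. For every cover $\mathcal C$,*
$$E\psi(W;\hat\eta)+\sum_j\hat G_j-T=\sum_{j\in\mathcal C}\xi_j+O_P\Big(\sum_{j\in\mathcal C}K_j(\bar e_j)+t_0^2\Big).$$

*Proof.* We need a self-normalized inequality, see Jing, Shao and Wang (2003). Let $\zeta_i$ be independent with mean zero, and put $v^2=\sum E\zeta_i^2$ and $\hat v^2=\sum\zeta_i^2$. Then
$$\Pr\Big(\Big|\sum\zeta_i\Big|>x(4v+\hat v)\Big)\le4e^{-x^2/2},\qquad x\ge1. \tag{5}$$
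To see this, take independent copies $\zeta_i^*$. With probability at least $1/2$, both $|\sum\zeta_i^*|\le2v$ and $\sum\zeta_i^{*2}\le4v^2$. Together with the event in (5), this implies $|\sum(\zeta_i-\zeta_i^*)|>x\{\sum(\zeta_i-\zeta_i^*)^2\}^{1/2}$. By symmetry and Hoeffding's inequality, that has probability at most $2e^{-x^2/2}$.

**Step 1: $b_j$ is feasible.** Pair the $i$th main observation with the $i$th auxiliary one. For $h\in\mathcal H_j(t)$, set
$$\zeta_i=Q_j(b_jh)(W_i)-\dot\psi_j[h](W_i').$$
By (C3), $E[\zeta_i\mid X_i,X_i']$ is antisymmetric in $(X_i,X_i')$. Given the unordered pairs $\{X_i,X_i'\}$, the $\zeta_i$ are therefore independent with mean zero. By (C1) and (C2), both the conditional $v^2$ and $\hat v^2$ are at most $CNs_j(h)^2$.

By (5), $b_j$ violates the constraint indexed by $(t,h)$ with probability at most $4e^{-c\kappa^2nt^2}$. There are at most $9e^{2nt^2}$ such $h$. For large $\kappa$, we have $|b_j|\le\kappa$, and the total failure probability is at most $36\sum_{t\in\mathcal T}e^{-nt^2}\to0$. Outside the failure event,
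$$\|\hat u_j\|_j\le\|b_j\|_j=O_P(\bar e_j),\qquad |\langle\hat u_j-b_j,h\rangle_j|\le2\kappa t\,s_j(h) \tag{6}$$
for all $t\in\mathcal T$ and $h\in\mathcal H_j(t)$.

**Step 2: Chaining.** Put $\bar a=\min\{e_j,a_j\}$. Suppose $\bar e_j\ge t_0$, and let $t_I$ be the largest grid point not exceeding $\bar e_j$. For $0\le i\le I$, choose $g_i\in\mathcal G_j(t_i)\cup\{\hat\eta_j\}$ with $\|g_i-\eta_j\|\le\bar a(t_i)$. Set $g_{-1}=\hat\eta_j$ and $h_i=g_i-g_{i-1}\in\mathcal H_j(t_i)$.

Since $\Delta_j=\sum_{i=0}^Ih_i+(\eta_j-g_I)$, (6) gives
$$|\langle\hat u_j-b_j,\Delta_j\rangle_j|\le2\kappa\sum_{i=0}^It_is_j(h_i)+2\|b_j\|_j\|\eta_j-g_I\|_j.$$
We have $Es_j(h_i)\le C\|h_i\|$, $\|h_0\|\le2e_j$, and $\|h_i\|\le2\bar a(t_{i-1})$ for $i\ge1$. Monotonicity yields
$$t_i\bar a(t_{i-1})\le4\int_{t_{i-1}/2}^{t_{i-1}}\bar a,\qquad \bar e_j\bar a(t_I)\le2\int_0^{\bar e_j}\bar a.$$
By Markov's inequality,
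$$\langle\hat u_j-b_j,\Delta_j\rangle_j=O_P\Big(t_0e_j+\int_0^{\bar e_j}\bar a\Big)=O_P\big(K_j(\bar e_j)+t_0^2\big). \tag{7}$$
If $\bar e_j<t_0$, (7) follows directly from (6) and Cauchy–Schwarz. Finally, $\langle b_j,\Delta_j\rangle_j$ has mean $B_j$ and variance at most $Ce_j^2/N$.

**Step 3: Clipping.** The weights depend on the main fold only through its values of $Z_j$. Given these values and the auxiliary fold, $\xi_j$ has mean zero and variance at most $C\|\hat u_j\|_j^2/N$. Hence $|\xi_j|\le\|\hat u_j\|_jz$ with $z=O_P(n^{-1/2})$. This proves the claim about $\xi_j$ and gives $|G_j|\le\|\hat u_j\|_j(\|\Delta_j\|_j+z)$.

Since $xy-x^2\le y^2/4$,
$$|G_j-\hat G_j|=\big(|G_j|-\|\hat u_j\|_j^2\big)_+\le\tfrac14(\|\Delta_j\|_j+z)^2=O_P(e_j^2+1/n).$$
Combining this with Step 2,
$$\hat G_j=B_j+\xi_j+O_P\big(K_j(\bar e_j)+t_0^2\big). \tag{8}$$

**Step 4: Summation.** Use (8) for $j\in\mathcal C$. If $j\notin\mathcal C$, all neighbours of $j$ lie in $\mathcal C$, so
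$$|\hat G_j|\le\|\hat u_j\|_j^2=O_P(\bar e_j^2)=O_P\Big(\sum_{k\in\mathcal C}e_k^2\Big).$$
Condition (C4) completes the proof. $\square$

### A.2 Proof of Theorem 1

Take the triangle on $\{p,f,\mu\}$, without loops. Any two vertices form a cover.

**Conditions (C1) and (C2).** The first follows from the table in Section 4 and Assumption 4. At every admissible nuisance value, the derivative of the score in direction $h$ is bounded by
$$C(1+|Y|)\big\{|h(0,M,X)|+|h(1,M,X)|+|h|_X\big\}.$$
This gives (C2). Integrating along the segment from $\eta$ to $\hat\eta$ also gives
$$E\{\psi(W;\hat\eta)-\psi(W;\eta)\}^2\le C\bar e^2. \tag{9}$$

**Condition (C3).** Regard $F$ as a function of the finitely many real values of $\eta'$ and $\eta$ at $(m,x)$. Its first and second derivatives are bounded on the admissible box. Let $\partial_j$ denote differentiation in $\eta_j'$. If the other two functions are correct, then $F=0$ for all $\eta_j'$, so $\partial_jF=0$. Hence
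$$F(\eta,\eta)=0,\qquad |\partial_jF(\eta',\eta)|\le C\sum_{k\sim j}|\eta_k'-\eta_k|. \tag{10}$$
Differentiating (1) at $\hat\eta$ shows that (C3) holds with
$$b_p=\int\partial_pF\,d\lambda,\qquad b_f(d,\cdot)=\frac{\partial_{f_d}F}{p_d},\qquad b_\mu(d,\cdot)=\frac{\partial_{\mu_d}F}{p_df_d}.$$

**Condition (C4).** Let $\eta^\circ$ equal $\eta$ on a cover $\mathcal C$ and $\hat\eta$ elsewhere. By (10), $F(\cdot,\eta)$ is constant on the segment from $\eta$ to $\eta^\circ$. Taylor's formula then gives
$$0=F(\eta^\circ,\eta)=F(\hat\eta,\eta)+\sum_{j\in\mathcal C}\partial_jF(\hat\eta,\eta)\cdot\Delta_j+O\Big(\sum_{j\in\mathcal C}|\Delta_j|^2\Big).$$
Integration proves (C4). This argument uses only (10) and bounded second derivatives, so it applies to any graph.

**Conclusion.** Apply Proposition 1 to the two indices with the smallest $K_j(\bar e)$. By (9),
$$(P_N-E)\{\psi(W;\hat\eta)-\psi(W;\eta)\}=O_P(\bar e/\sqrt n).$$
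Averaging over the rotations gives the expansion. Since $|\psi|\le C(1+|Y|)$ and $q>2$, Lyapunov's theorem gives normality. The law of large numbers and (9) give consistency of the variance estimator. $\square$

### A.3 Proof of Theorem 2

With the same cover, and with $P_N$ now the average over the score fold, Proposition 1 gives
$$\tilde T-T=(P_N-E)\psi(W;\hat\eta)+\sum_{j\in\mathcal C}\xi_j+o_P(n^{-1/2}).$$
Condition also on the auxiliary fold and, for each $j$, on the values of $Z_j$ in fold $j$. The leading terms are then averages of mutually independent variables with mean zero. These variables are bounded by $C(1+|Y|)$, so the average of their conditional $q$th moments is $O_P(1)$.

By Lyapunov's argument, the conditional characteristic function of $\sqrt N$ times the leading terms is $e^{-s^2v_n/2}+o_P(1)$ at each $s$. Here $v_n\le C$ is $\operatorname{Var}\psi(W;\hat\eta)$ plus the average conditional variances of $r_j(\hat u_j)$, summed over $j\in\mathcal C$. In particular, all limit laws are symmetric, even without a lower bound on $v_n$.

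For $j\in\mathcal C$, the average squared conditional mean of $r_j(\hat u_j)$ is at most $\kappa^2\|\Delta_j\|_j^2=o_P(1)$. For $j\notin\mathcal C$, the average of $r_j(\hat u_j)^2$ is $O_P(\bar e_j^2)=o_P(1)$. The conditional law of large numbers thus gives $\tilde\sigma^2-v_n=o_P(1)$. Since $v_n$ is bounded away from zero, the theorem follows. $\square$

### A.4 Proofs of Theorems 3 and 4

For the triangle, (4) equals the median in Section 5, because an index with the largest $\varepsilon_k$ has the largest of the three integrals. We therefore work with (4) in both cases. Monotonicity of the profiles implies
$$\min\{t,a_j(t)\}\le\varepsilon_j\ \text{ for all }t,\qquad a_j(t)\ge\varepsilon_j\ \text{ for }t<\varepsilon_j. \tag{11}$$

**Step 1: The bias on a tree.** Let $\mathbf m(\eta)=(\pi_l(\eta),\pi_l(\eta)\eta_l)_{l\text{ a leaf}}$. This is a smooth change of coordinates onto part of the affine space $\sum_l\pi_l=1$. Write $\varphi=\tilde\varphi\circ\mathbf m$.

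The map $\mathbf m$ is affine in each $\eta_k$, and $\partial_k\mathbf m/\pi_k$ depends only on nodes strictly below $k$. Replacing the coordinates of $\eta'$ by those of $\eta$ one at a time, from the root downwards, gives
$$\mathbf m(\eta)-\mathbf m(\eta')=\sum_k\frac{\pi_k(\eta)}{\pi_k(\eta')}(\eta_k-\eta_k')\,\partial_k\mathbf m(\eta'). \tag{12}$$
Writing $\mathbf m=\mathbf m(\eta)$ and $\mathbf m'=\mathbf m(\eta')$, we obtain
$$F(\eta',\eta)=\tilde\varphi(\mathbf m')-\tilde\varphi(\mathbf m)+\nabla\tilde\varphi(\mathbf m')[\mathbf m-\mathbf m']. \tag{13}$$
Put $H_{jk}=\nabla^2\tilde\varphi[\partial_j\mathbf m,\partial_k\mathbf m]$. Differentiating (13) and using (12) again,
$$\partial_jF(\eta',\eta)=\sum_k\frac{\pi_k(\eta)}{\pi_k(\eta')}H_{jk}(\eta')(\eta_k-\eta_k').$$
The Hessian of $F$ in $\eta'$ at $\eta'=\eta$ is thus $-H$. So $j\sim k$ exactly when $H_{jk}\not\equiv0$, and (10) holds.

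Conditions (C1), (C2) and (9) follow from the form of the score. Condition (C3) holds with $b_j=\partial_jF(\hat\eta,\eta)/\pi_j(\eta)$, and (C4) follows from (10). The arguments of A.2 and A.3, applied to a minimizing cover, prove the first sentence of Theorem 4.

**Step 2: The fits.** We use complexity penalization as in Barron and Cover (1991). Let $\ell_g$ be $Q_j(g^2)$ minus twice $Dg(X)$, $g(D,M,X)$, $Yg(D,M,X)$ or $A_jV_jg(X)$, for $p$, $f$, $\mu$ or a tree node respectively. The difference $\ell_g-\ell_{\eta_j}$ is bounded, has mean $\mathcal E_g\asymp\|g-\eta_j\|^2$, and has variance at most $C\mathcal E_g$.

By Bernstein's inequality and a union bound, there is a constant $C_1$ such that, with probability tending to one, its training mean is within $\mathcal E_g/2+C_1t^2$ of $\mathcal E_g$ for all $t\in\mathcal T$ and $g\in\mathcal G_j(t)$. Let $\hat\eta_j$ minimize the training mean of $\ell_g$ plus $C_1t^2$ over these pairs. On that event, $\mathcal E_{\hat\eta_j}\le3\mathcal E_g+4C_1t^2$ for every pair. Taking the first grid point above $\varepsilon_j$ verifies Assumption 5 with $e_j=C(\varepsilon_j+t_0)$.

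**Step 3: The upper bound.** Let $\mathcal C$ contain every $j$ that has a neighbour $k$ with $\varepsilon_k\ge\varepsilon_j$. This is a cover. Put $J_j(v)=\int_0^v\min\{t,a_j(t)\}dt$. Then
$$K_j(v)\le2e_j^2+J_j(v),\qquad J_j(v)\le v^2/2,\qquad J_j(sv)\le s^2J_j(v)\ \text{ for }s\ge1.$$
For $j\in\mathcal C$, (11) gives $\varepsilon_j^2\le2\Phi_n$. It follows that $K_j(\bar e_j)\le C(\Phi_n+t_0^2)$. The arguments of A.2 and A.3 with this cover prove (i) and the positive assertions in (iii).

**Step 4: A multiscale perturbation.** We first prove the lower bound on a tree. Let $X$ be uniform on $[0,1]$ and $Y\in\{-C_0,C_0\}$. Let $O$ collect all variables other than $X$. Its conditional law is an affine function of $\mathbf m(\eta(X))$.

Since $\varphi$ is nonconstant, there are two constant values of $\eta$ whose targets differ by $cn^{-1/2}$ and whose $n$-sample laws have total variation distance at most $1/2$. Placing both in the libraries gives the term $n^{-1/2}$ in (ii).

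Let $(j,k)$ attain (4). We may assume $\varepsilon_k>n^{-1/3}$, since otherwise $\Phi_n=o(n^{-1/2})$. Put $\tau_0=\max\{\varepsilon_j,n^{-1/3}\}/2$ and $\tau_i=2^i\tau_0$. Let $I$ be the last index with $\tau_I<\varepsilon_k$. For a small constant $c_0$ and $0\le i\le I$, define
$$w_i=\min\{\tau_0,a_j(\tau_i)\},\qquad w_{I+1}=0,\qquad \alpha_i=c_0^2(w_i-w_{i+1}),\qquad \beta_i=c_0\tau_i.$$
Then $0\le\alpha_i\le c_0\beta_i$ and $\sum_i\beta_i\le2c_0\varepsilon_k$. Summation by parts gives
$$\omega:=\sum_i\alpha_i\beta_i\ge\frac{c_0^3}{2}\sum_iw_i\tau_i.$$
By (11), $\Phi_n\le\tau_0^2/2+2\sum_iw_i\tau_i$ and $\tau_0^2\le w_0\tau_0+n^{-2/3}$. Hence
$$\omega\ge c_0^3(\Phi_n-n^{-2/3})/6. \tag{14}$$

The binary digits of $X$ supply independent signs $S_{i,l}$ for $l\le N_i=\lfloor e^{n\tau_i^2/2}\rfloor$. For $\mathbf l=(l_0,\dots,l_I)$, set
$$U_1=\sum_i\alpha_iS_{i,l_i},\qquad U_2=\sum_i\beta_iS_{i,l_i}.$$
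Fix an interior point $\eta^*$ with $H_{kk}(\eta^*)\ne0$ if $k$ has a loop, and with $H_{jk}(\eta^*)\ne0$ otherwise. Define $P_{\mathbf l}$ by adding $U_2$ to coordinate $k$ of $\eta^*$ and, if $k$ has no loop, adding $U_1$ to coordinate $j$.

All $P_{\mathbf l}$ have the same target and the same marginal law of $O$. Let $P_0$ give $O$ this law, independently of $X$. Its nuisance vector $\bar\eta$ is constant. All these laws respect the bounds if $c_0$ is small.

**Step 5: The libraries.** At level $t$, include the components of $\eta^*$, of $\bar\eta$, and of every perturbation truncated after an index $i$ with $\tau_i\le t$. For $t<\tau_0$, there are at most two members. For larger $t$ and large $n$, there are at most
$$2+2\prod_{\tau_i\le t}N_i\le2+2e^{2nt^2/3}\le2e^{nt^2}.$$
If $i\le I$ is the first index with $\tau_i>t$, the omitted part of $U_1$ is at most $c_0^2w_i\le c_0^2a_j(t)$. By (11), the omitted part of $U_2$ is at most $2c_0\varepsilon_k\le2c_0a_k(t)$. If there is no such index, nothing is omitted. Thus $P_0$ and all $P_{\mathbf l}$ belong to $\mathcal P_n$.

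**Step 6: Indistinguishability.** Let $L_{\mathbf l}=dP_{\mathbf l}/dP_0$. Under $P_0$, it has mean one given $O$, and flipping $S_{i,l_i}$ changes it by at most $Cc_0\tau_i$. Given $O$ and their shared signs, $L_{\mathbf l}$ and $L_{\mathbf l'}$ are independent and have the same mean. The Efron–Stein inequality, applied to this mean, gives
$$E_0L_{\mathbf l}L_{\mathbf l'}\le1+Cc_0^2\sum_{i:\,l_i=l_i'}\tau_i^2.$$
Let $\chi^2$ be the divergence of the uniform mixture of the $P_{\mathbf l}^n$ from $P_0^n$. Averaging the $n$th power of the last bound over independent uniform $\mathbf l,\mathbf l'$ gives
$$1+\chi^2\le\prod_i\big(1+N_i^{-1}e^{Cc_0^2n\tau_i^2}\big).$$
If $Cc_0^2\le1/4$, the product tends to one, because $n\tau_i^2\ge4^{i-1}n^{1/3}$. The total variation distance therefore tends to zero.

**Step 7: Separation.** Let $\Gamma=T(P_{\mathbf l})-T(P_0)$. Let $\rho(u_1,u_2)=-F(\eta^*,\eta^u)$, where $\eta^u$ is $\eta^*$ shifted by $u_1$ in coordinate $j$ and by $u_2$ in coordinate $k$. By (13), $\rho$ and its gradient vanish at zero, and its Hessian there is given by $H(\eta^*)$.

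If $k$ has a loop, only one coordinate moves, so $\mathbf m(\bar\eta)=\mathbf m(\eta^*)$. Then
$$\Gamma=E\rho(0,U_2)=\{H_{kk}/2+O(c_0)\}EU_2^2,\qquad EU_2^2\ge\omega.$$

Otherwise $\mathbf m(\bar\eta)-\mathbf m(\eta^*)=\omega\,\partial_j\partial_k\mathbf m(\eta^*)$, so $\Gamma=E\rho(U_1,U_2)+O(\omega^2)$. By (10), $\rho(0,u_2)=0$. Hence $\rho(u_1,u_2)=u_1g(u_2)+O(u_1^2)$ for a $C^2$ function $g$ with $g'(0)=H_{jk}$. Conditioning on all signs but one gives $E[S_{i,l_i}g(U_2)]=\beta_i\{H_{jk}+O(c_0)\}$. Since $EU_1^2\le c_0\omega$, we obtain
$$\Gamma=\omega\{H_{jk}+O(c_0)\}.$$

In both cases, (14) yields $|\Gamma|\ge c(\Phi_n-n^{-2/3})$ for small fixed $c_0$. By Step 6, every estimator errs by at least $|\Gamma|/2$ with probability at least $1/2-o(1)$ under one of these laws. Choosing for each $n$ the construction with the larger separation proves (ii).

**Step 8: Necessity in (iii).** If $\sqrt n\,\Phi_n\not\to0$, then $\sqrt n|\Gamma|\ge c$ along a subsequence. For a centred estimator $\check T$, the variables $\sqrt n(\check T-T)$ are uniformly tight and $E\arctan\{\sqrt n(\check T-T)\}\to0$ uniformly. Thus $E\arctan\{\sqrt n(\check T-T(P_0))\}$ tends to zero under $P_0$ but stays away from zero under the mixture. This contradicts Step 6. Theorem 4 is proved.

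**Step 9: The lower bound for natural effects.** Take $\lambda$ uniform on $\{0,1\}$ and the tree that reveals $D$ and then $M$. Its scores are those of Section 3. Read $f_d$ as a probability mass function and write $\Delta=\eta-\eta'$. By (2), the quadratic part of the conditional bias for $\Psi_1$ is
$$\sum_m\Big(\frac{f_0}{p}\Delta p+\frac{f_0}{f_1}\Delta f_1-\Delta f_0\Big)\Delta\mu_1-\frac{\Delta p}{1-p}\sum_m\mu_1\Delta f_0.$$
For $\Lambda_d$ it is $(\Delta p_d/p_d)\sum_m(f_d\Delta\mu_d+\mu_d\Delta f_d)$.

For $\Psi_1$, the pairs $(p,\mu_1(1))$, $(f_0(1),\mu_1(1))$ and $(p,f_0(1))$ therefore have coefficients
$$\frac{f_0(1)}p,\qquad -1,\qquad -\frac{\mu_1(1)-\mu_1(0)}{1-p}.$$
Subtracting $\Lambda_1$ changes the first to $\{f_0(1)-f_1(1)\}/p$. Subtracting $\Lambda_0$ adds $\{\mu_0(1)-\mu_0(0)\}/(1-p)$ to the third. None of these coefficients vanishes on an open set.

So for $\Psi_1$, $\delta(1)$ and $\theta(0)$, any two of $p,f,\mu$ contain adjacent coordinates. Apply Steps 4–8 to those coordinates, and let the libraries list the $p$, $f$ and $\mu$ components of the vectors in Step 5. Norms change by fixed factors, which a smaller $c_0$ absorbs. Exchanging the treatment labels covers the remaining targets and proves Theorem 3. $\square$

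**The blocks in Section 6.** Fix $d$ and all coordinates outside the block $\{l:d_l=d\}$. Then
$$\varphi=E\Big[\frac{I\{D=d\}}{p_d}\prod_{l\le L:\,d_l\ne d}\frac{f_l(M_l\mid d_l,\cdot)}{f_l(M_l\mid d,\cdot)}\ \tilde Y\ \Big|\ X\Big],$$
where $\tilde Y=Y$ if $d_{L+1}=d$, and $\tilde Y=\mu(d_{L+1},M)$ otherwise. As the block varies, $\varphi$ is thus a fixed linear function of $\mathbf m$. By (12) and (13), $F=0$ whenever $\eta'$ and $\eta$ differ only within the block, so the block contains no edge. The same holds for $\{p\}$, because $\varphi$ does not depend on $p$. $\square$
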